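# A short convergence proof for differential evolution on strictly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Locatelli and Vasile gave diversity conditions under which differential evolution (DE), with scale factor in $(0,1)$ and repeated indices allowed, converges with probability one to the minimizer of a continuously differentiable, strictly convex function over a box. Their argument rests on an earlier theorem about the collapse of the population. We give a short, self-contained proof that uses one expectation inequality and one convergent subsequence. The only diversity it needs is that the smallest coordinate width of the population is not summable, and the minimizer may lie on the boundary. Interventions that restore diversity are allowed if the increases they cause in the sum of the objective values are summable.

**Keywords** Differential evolution · Almost sure convergence · Direct search

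## 1 Introduction

Differential evolution (DE), due to Storn and Price [10], is a population method for the problem

$$\min_{\mathbf x\in D} f(\mathbf x),$$

where $D\subset\mathbb R^d$ is a compact box with nonempty interior. Its theory is surveyed in [9]. Conditions and modifications that give global convergence appear, e.g., in [3,5,6]. Our subject is the main convergence theorem of Locatelli and Vasile [7, Theorem 3.1], which needs no global sampling and obtains convergence on smooth, strictly convex functions from the moves of DE itself.

Algorithm 1 is the scheme analyzed there. Superscripts denote coordinates.

> **Algorithm 1.** Fix $F,C_R\in(0,1)$, $N\ge4$, and a possibly random population $P_0=(\mathbf x_{1,0},\dots,\mathbf x_{N,0})\in D^N$. For $k=0,1,\dots$:
>
> 1. *Trial.* For each $i$, draw $(i_1,i_2,i_3)\in\{1,\dots,N\}^3$ uniformly, subject only to $i_1\ne i_2$. Mark each coordinate independently with probability $C_R$. Define $\mathbf y_i$ by $y_i^h=x^h_{i_3,k}+F(x^h_{i_2,k}-x^h_{i_1,k})$ if $h$ is marked, and $y_i^h=x^h_{i,k}$ otherwise.
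> 2. *Selection.* Let $\mathbf x'_{i,k}=\mathbf y_i$ if $\mathbf y_i\in D$ and $f(\mathbf y_i)<f(\mathbf x_{i,k})$, and let $\mathbf x'_{i,k}=\mathbf x_{i,k}$ otherwise. Call the result $P'_k$.
> 3. *Optional restoration.* Set $P_{k+1}=P'_k$, or obtain $P_{k+1}\in D^N$ by displacing members of $P'_k$, without knowledge of later draws.

Infeasible trial points may also be moved into $D$ before selection. This changes nothing below.

The only proof of the theorem that we know of has two stages. The first, from [12], concerns convergence of the population to some point. The second, in [7], identifies that point. We show that no preliminary convergence theorem is needed. It suffices to examine one subsequence, along which the best available improvement is negligible compared with the width of the population.

Sect. 2 recalls the earlier argument and explains the assumptions. Sect. 3 contains the proof, followed by an application to an explicit restoration rule.

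## 2 Earlier results and assumptions

Let $f$ be continuously differentiable and strictly convex, with minimizer $\mathbf x^*$ in the interior of $D$. Suppose that at each iteration $k\ge1$ some difference $\mathbf v_k$ of two members satisfies

$$|v_k^h|\ge\eta_k\|\mathbf v_k\|\quad(h=1,\dots,d),\qquad \|\mathbf v_k\|\ge\rho_k,\qquad \rho_k\to0,\qquad\sum_k\eta_k\rho_k=\infty, \tag{1}$$

with $\eta_k,\rho_k\ge0$. These are conditions (8)–(10) of [7]. Theorem 3.1 of that paper asserts that all members then converge to $\mathbf x^*$ with probability one.

Define the widths of the population by

$$w_{h,k}=\max_i x_{i,k}^h-\min_i x_{i,k}^h,\qquad w_k=\min_h w_{h,k}.$$

Under (1) we have $w_k\ge\eta_k\rho_k$, and therefore

$$\sum_k w_k=\infty. \tag{2}$$

This is the only consequence of (1) that we use.

The range of $F$ and the index rule in Algorithm 1 are those of the collapse theorem [7, Theorem 2.1], on which the original proof depends. With four distinct indices $i,i_1,i_2,i_3$, a population can stagnate with all its widths positive [7, Example 2.1].

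The restoration step is left unspecified in [7]. The proof there adds up the decreases of $\Phi(P_k)=\sum_i f(\mathbf x_{i,k})$ and charges nothing for restoration. In other words, it treats

$$r_k=\max\{0,\ \Phi(P_{k+1})-\Phi(P_k')\}$$

as zero. We make this tacit assumption explicit and weaken it to

$$\sum_k r_k<\infty. \tag{3}$$

Condition (3) is automatic if no member is ever displaced. If members are displaced, some restriction is unavoidable.

*Example 2.1* Let $f(x)=x^2$ and $D=[-2,2]$, and let restoration set $P_k=(1,\dots,1,1+1/k)$ for every $k\ge1$. Then (1) holds with $\eta_k=1$ and $\rho_k=1/k$, but every member converges to $1$.

Two kinds of trial point for member $i$ will be used, both with $i_3=i$. Taking $i_1=i$, $i_2=j\ne i$ and marking all coordinates gives

$$\mathbf x_{i,k}+F(\mathbf x_{j,k}-\mathbf x_{i,k}). \tag{4}$$

If $w_{h,k}>0$, taking for $i_1,i_2$ the two extreme members in coordinate $h$, in either order, and marking only $h$ gives

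$$\mathbf x_{i,k}\pm Fw_{h,k}\,\mathbf e_h, \tag{5}$$

where $\mathbf e_h$ is the $h$-th unit vector.

Both moves come from the earlier proof. Vasile, Minisci and Locatelli [12, Lemma II.2 and Theorem II.3] bound the improvement from (4) uniformly, through an auxiliary minimization problem, and then argue that without collapse it would be obtained infinitely often. Locatelli and Vasile add a second probabilistic argument. They suppose that the limit is not $\mathbf x^*$, estimate the improvement from coordinate moves by a Taylor approximation, and contradict the boundedness of $\Phi$.

We keep the two moves and the function $\Phi$. Probability is used once, before any geometry, and both moves are then tested at the same cluster point. The collapse theorem, the uniform bounds and the Taylor remainder all drop out. The tools themselves are standard. Passing to the limit in difference quotients along a well-chosen subsequence is familiar from pattern search [1,11], a connection already noted in [7]. Summing expected decreases is common in stochastic direct search (see [2]).

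## 3 Convergence with probability one

Let $Q_{i,k}$ be the finite set of points of $D$ that can be drawn as the trial point of member $i$ at iteration $k$. It contains $\mathbf x_{i,k}$, since possibly no coordinate is marked. The *realized* and the *best available* improvement are the nonnegative numbers

$$\delta_{i,k}=f(\mathbf x_{i,k})-f(\mathbf x'_{i,k}),\qquad g_{i,k}=f(\mathbf x_{i,k})-\min_{\mathbf y\in Q_{i,k}}f(\mathbf y).$$

The following lemma is an easy case of Lévy's conditional Borel–Cantelli lemma (cf. [4]). We include its proof.

**Lemma 3.1** *Let $f$ be continuous. With probability one, for each $i$, if $\sum_k\delta_{i,k}<\infty$ then $\sum_k g_{i,k}<\infty$.*

*Proof* Given the history up to $P_k$, each point of $Q_{i,k}$ is drawn with probability at least $\xi=N^{-3}\min\{C_R,1-C_R\}^d$. So the conditional expectation of $\delta_{i,k}$ is at least $\xi g_{i,k}$. For $M\in\mathbb N$, the event $A_k=\{\sum_{l<k}\delta_{i,l}\le M\}$ is determined by that history. Hence

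$$\xi\,E\Big[\sum_k \mathbf 1_{A_k}g_{i,k}\Big]\le E\Big[\sum_k\mathbf 1_{A_k}\delta_{i,k}\Big]\le M+\max_Df-\min_Df .$$

Thus $\sum_kg_{i,k}<\infty$ almost surely on the event $\{\sum_k\delta_{i,k}\le M\}$. Take the union over $M$. ∎

Since (1) implies (2), the next statement contains the theorem of Locatelli and Vasile.

**Theorem 3.1** *Let $f$ be continuously differentiable and strictly convex on $D$, and let $\mathbf x^*$ be its minimizer over $D$. For almost every run of Algorithm 1 that satisfies (2) and (3),*

$$\mathbf x_{i,k}\to\mathbf x^*\quad\text{as }k\to\infty,\qquad i=1,\dots,N.$$

*Proof* **Step 1: the subsequence.** By (3), the sequence $\Phi(P_k)-\sum_{l<k}r_l$ is bounded below. It decreases by at least $\sum_i\delta_{i,k}$ at iteration $k$. So $\Phi(P_k)$ converges and the $\delta_{i,k}$ are summable. Outside the null set of Lemma 3.1, $g_k=\sum_i g_{i,k}$ is then summable too. From here on the argument is deterministic.

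Since $\sum g_k<\infty=\sum w_k$ and $D$ is compact, there is a subsequence $K$ along which

$$w_k>0,\qquad g_k/w_k\to0,\qquad \mathbf x_{i,k}\to\mathbf z_i\quad(i=1,\dots,N).$$

Choose $m$ with $f(\mathbf z_m)$ largest, and write $\mathbf z=\mathbf z_m$. Limits in Steps 2 and 3 are taken along $K$.

**Step 2: all the $\mathbf z_j$ equal $\mathbf z$.** For $j\neq m$, move (4) for member $m$ is feasible and improves its value by at most $g_k\to0$. In the limit,

$$f\big((1-F)\mathbf z+F\mathbf z_j\big)\ge f(\mathbf z)\ge f(\mathbf z_j).$$

Strict convexity forces $\mathbf z_j=\mathbf z$. In particular, $w_{h,k}\to0$ for every $h$.

**Step 3: $\mathbf z=\mathbf x^*$.** Otherwise $\nabla f(\mathbf z)^T(\mathbf x^*-\mathbf z)\le f(\mathbf x^*)-f(\mathbf z)<0$. Some term of this inner product, say the $h$-th, is negative. So $\mathbf u=\operatorname{sign}(x^{*h}-z^h)\,\mathbf e_h$ satisfies $\nabla f(\mathbf z)^T\mathbf u<0$.

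Put $t_k=Fw_{h,k}\to0$. The point $\mathbf x_{m,k}+t_k\mathbf u$ is a move of type (5). It lies in $D$ for large $k\in K$, because its $h$-th coordinate is then between $x^h_{m,k}$ and $x^{*h}$. The mean value theorem and the continuity of $\nabla f$ give the contradiction

$$0<-\nabla f(\mathbf z)^T\mathbf u=\lim\frac{f(\mathbf x_{m,k})-f(\mathbf x_{m,k}+t_k\mathbf u)}{t_k}\le\lim\frac{g_k}{Fw_k}=0.$$

**Step 4: the whole sequence.** The convergent sequence $\Phi(P_k)$ tends to $Nf(\mathbf x^*)$ along $K$, so this is its limit. Each of its $N$ summands is at least $f(\mathbf x^*)$, hence $f(\mathbf x_{i,k})\to f(\mathbf x^*)$ for all $i$. As $D$ is compact and the minimizer is unique, $\mathbf x_{i,k}\to\mathbf x^*$. ∎

This completes the proof of the main result. The same argument also handles a concrete restoration rule, for which nothing has to be assumed about the run.

Fix positive numbers $\sigma_k\to0$ with $\sum\sigma_k=\infty$, none larger than half the shortest side of $D$. Whenever some width of $P'_{k-1}$ is below $\sigma_k$, displace member $N$ alone, setting

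$$\mathbf x_{N,k}=\mathbf x_{1,k}+\sigma_k\mathbf s, \tag{6}$$

with $\mathbf s\in\{-1,1\}^d$ chosen so that this point is in $D$. Otherwise displace nothing.

**Corollary 3.1** *Let $f$ be as in Theorem 3.1. In Algorithm 1 with rule (6), all members converge to $\mathbf x^*$ with probability one.*

*Proof* The rule ensures $w_k\ge\sigma_k$ for $k\geq1$, so (2) holds. On runs where it acts finitely often, (3) holds and Theorem 3.1 applies.

Consider a run where it acts infinitely often. The values of the members $i<N$ never increase. Let $\ell=\lim_k f(\mathbf x_{1,k})$. By uniform continuity, the value of member $N$ is $\ell+o(1)$ just after a displacement, and it does not increase between displacements. Hence $\limsup_k f(\mathbf x_{N,k})\le\ell$.

By Lemma 3.1, $g_k=\sum_{i<N}g_{i,k}$ is almost surely summable. With this $g_k$, choose $K$ and the $\mathbf z_i$ as in Step 1. Since $f(\mathbf z_N)\le\ell=f(\mathbf z_1)$, we can take $m<N$. Steps 2 and 3 use only the moves of member $m$, so they give $\mathbf z_i=\mathbf x^*$ for all $i$. By monotonicity, $f(\mathbf x_{i,k})\to f(\mathbf x^*)$ for $i<N$. Thus $\ell=f(\mathbf x^*)$, and the same limit holds for $i=N$. Conclude as in Step 4. ∎

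*Remark 3.1* Theorem 3.2 of [7] concerns a different scheme, with $F=\rho_k/\|\mathbf x_{i_1,k}-\mathbf x_{i_2,k}\|$ and with $\|\mathbf v_k\|\ge\rho_k$ replaced by $\mathbf v_k\ne\mathbf 0$ in (1). Discard trials with a zero denominator, and assume (3). For $f$ as in Theorem 3.1, our proof gives $\mathbf x_{i,k}\to\mathbf x^*$ almost surely for this scheme too. Use $\eta_k\rho_k$ in place of $w_k$ in Step 1 and omit Step 2. Apply Step 3 to each member with $t_k=\rho_k|v_k^h|/\|\mathbf v_k\|\in[\eta_k\rho_k,\rho_k]$, so that $t_k\to0$ and $g_k/t_k\to0$ along $K$. Step 4 is unchanged.

The statement in [7] goes further. It claims $\nabla f(\mathbf x_{i,k})\to\mathbf 0$ for every continuously differentiable $f$ whose stationary points in $D$ are interior. We do not prove this, and it fails without a further hypothesis at the boundary. Take $f(x)=-x^2$ on $[-1,1]$, a uniform initial population, $\eta_k=1$ and $\rho_k=1/(k+1)$. If all members ever coincide, change the sign of one of them, so that $r_k=0$. The hypotheses hold almost surely, yet $|f'(x_{i,k})|\ge2|x_{i,0}|>0$ for all $k$.

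## 4 Conclusions

For smooth, strictly convex functions, the convergence theorem of Locatelli and Vasile comes down to comparing two series. When restoration has finite total cost, the best available improvements are summable, while the diversity conditions say that the widths are not. Along a subsequence where their ratio vanishes, one DE move shows that the members have a common limit, and another shows that this limit is the minimizer. As in [7], the argument needs $F\in(0,1)$ and repeated indices, and it gives no rate of convergence.
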